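# Identification Limits and Minimax Regret for Individual Curves in Nonparametric Mixed-Effects Models with Longitudinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In the nonparametric mixed-effects model $y_{ij}=\eta(t_{ij})+v_i(t_{ij})+\varepsilon_{ij}$, the best predictor of an individual curve is its posterior mean under the population law of the curves. We study how closely $m$ subjects with $n$ visits each allow this oracle to be approached. The population law is an arbitrary distribution on a known Hölder ball of smoothness $s>0$. Visit times are iid with a density bounded above and away from zero, and errors are normal with known variance. We show that the oracle is not identified for any finite $n$, and that the minimax excess risk (regret) remaining as $m\to\infty$ is $(n!)^{-2s}$ up to a factor $e^{O(n)}$. In the same limit, the regret for a new subject with $N\ge n$ visits is exponentially small in $n$ if $N\le cn^{2s+1}$. It has the order of the single-subject minimax risk if $N\ge Cn^{2s+1}$. When $m,n\to\infty$ with $N=n=o\{(\log m)^{2s+1}\}$, the minimax regret is $\{(n!)^{-2s}+m^{-2s/(2s+1)}\}^{1+o(1)}$. A marginal likelihood estimator, which is not computationally efficient, attains this rate. Predictors that know only the mean and covariance functions have worst-case regret of order at least $n^{-2s/(2s+1)}$.

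**Key Words:** Cross Validation; Empirical Bayes; Identifiability; Longitudinal Data; Minimax Regret; Nonparametric Mixed-Effects Model.

## 1 Introduction

A longitudinal study usually records a few noisy measurements on each of many subjects. Decisions about one patient depend on that patient's whole trajectory, including times at which nothing was measured. Mixed-effects models use the other subjects to learn how these gaps should be filled. We consider the nonparametric mixed-effects (NPME) model

$$y_{ij}=\varphi_i(t_{ij})+\varepsilon_{ij},\qquad \varphi_i=\eta+v_i,\qquad i=1,\dots,m,\quad j=1,\dots,n. \tag{1.1}$$

Here $\eta$ is the population mean curve and the $v_i$ are independent copies of a centered process with covariance function $\gamma$.

Shi, Weiss and Taylor (1996) and Rice and Wu (2001) fitted (1.1) by splines, and Wu and Zhang (2002) by local polynomials. Park and Wu (2004) proposed local likelihood estimators with an empirical Bayes predictor of $\varphi_i$, tuned by leave-one-time-point-out cross validation (PTCV). They gave asymptotic results for $\eta$, with $n$ finite and with $n\to\infty$, and left the theory for individual curves open. Cai and Yuan (2011) later found the minimax rates for $\eta$. Yao, Müller and Wang (2005) estimated the best linear unbiased predictor (BLUP) of $\varphi_i$ consistently. Horiguchi, Ma and Szabó (2023) found the order of the total prediction risk for Gaussian random curves observed in white noise.

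When the random curves are not Gaussian, the best predictor is generally nonlinear. For random effects of fixed dimension, with every coordinate observed in normal noise, it can be learned with nearly parametric regret (Jiang and Zhang, 2009; Saha and Guntuboyina, 2020). That theory rests on Tweedie's formula, which in (1.1) gives the predictor only at the subject's own visit times. Prediction at any other time involves the joint law of the curve at $n+1$ points, and no subject is seen at more than $n$. Robbins (1956) met a similar obstacle for binomial counts and settled for the Bayes rule based on one trial fewer. Ignatiadis et al. (2023) also hold out one replicate, and Ignatiadis and Wager (2022) give confidence intervals for partially identified posterior means. To our knowledge, the size of this obstacle for random curves has not been determined.

In this article we determine it for arbitrary populations on a Hölder ball of smoothness $s$, with iid visit times and normal errors of known variance. There are three main results.

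1. A positive regret remains however many subjects are enrolled, but it is only $(n!)^{-2s}e^{O(n)}$.
2. With unlimited subjects, $n$ visits per subject suffice to learn the oracle, to exponential accuracy, for patients with up to a constant times $n^{2s+1}$ visits. This order is sharp.
3. When $m,n\to\infty$ and $n=o\{(\log m)^{2s+1}\}$, we find the exact exponent of the minimax regret. Once $n$ reaches about $\log m/\{(2s+1)\log\log m\}$, the whole nonlinear predictor can be learned at the one-dimensional rate $m^{-2s/(2s+1)+o(1)}$.

The main tools are a volume bound for two laws with the same lower-dimensional marginals, and an inequality that carries closeness of $n$-visit laws over to $(n+1)$-visit laws. Several ingredients are borrowed. The volume bound starts from a Hoeffding-type identity (see Block and Fang, 1988). We compare normal mixtures through their moments, as in Cai and Low (2011) and Wu and Yang (2020). Our estimator is the progressive mixture of Yang and Barron (1999), and its analysis uses the sparse tensor truncation of Smolyak (1963). The lower bounds use standard constructions of limited independence (Alon, Babai and Itai, 1986). The principle that noise hides high-order dependence also appears in Haramaty, Lee and Viola (2018).

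Section 2 defines the regret and the estimator. Section 3 describes what the data and PTCV can identify. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methods of Estimation: Marginal Likelihood Approach

### 2.1 The Oracle Predictor and Regret

Fix $s>0$ and $L>0$, and put $r=\lceil s\rceil$. For a function $g$ on $[0,1]$ define

$$\|g\|_s=\max_{0\le i<r}\|g^{(i)}\|_\infty+\sup_{t\ne t'}\frac{|g^{(r-1)}(t)-g^{(r-1)}(t')|}{|t-t'|^{s-r+1}}.$$

Let $\mathcal H=\{g:\|g\|_s\le L\}$. A *population* is a Borel probability measure $\Pi$ on $\mathcal H$, equipped with the uniform metric. The set of all populations is $\mathcal P$.

Let $\psi$ be the $N(0,\sigma^2)$ density. At times $\mathbf t=(t_1,\dots,t_k)$, the responses of one subject have marginal density

$$p_\Pi(\mathbf y\mid\mathbf t)=\int\prod_{j=1}^k\psi\{y_j-\varphi(t_j)\}\,\Pi(d\varphi). \tag{2.1}$$

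Besides the $m$ study subjects, we observe a target subject with curve $\varphi_0$ and data $Z=\{(t_j,y_j):j\le N\}$, where $N\ge n$. The case $N=n$ is that of predicting any one member of a study with $m+1$ subjects. If $\Pi$ were known, one would use the *oracle*

$$g_\Pi(t\mid Z)=\frac{\int\varphi(t)\prod_{j=1}^N\psi\{y_j-\varphi(t_j)\}\,\Pi(d\varphi)}{p_\Pi(\mathbf y\mid\mathbf t)}. \tag{2.2}$$

Let $f$ be the density of the visit times and $\|g\|_f^2=\int g^2f$. The *regret* of a predictor $\hat\varphi$ is

$$\operatorname{Reg}_\Pi(\hat\varphi)=E_\Pi\|\hat\varphi-\varphi_0\|_f^2-E_\Pi\|g_\Pi-\varphi_0\|_f^2=E_\Pi\|\hat\varphi-g_\Pi\|_f^2 .$$

Taking the infimum over all predictors based on the study data and $Z$, define

$$\mathcal R_m(n,N)=\inf_{\hat\varphi}\sup_{\Pi\in\mathcal P}\operatorname{Reg}_\Pi(\hat\varphi),\qquad \mathcal R_\infty(n,N)=\lim_{m\to\infty}\mathcal R_m(n,N).$$

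The limit exists because $\mathcal R_m$ is nonincreasing in $m$.

### 2.2 Marginal Likelihood Estimation

We estimate $\Pi$ from the $n$-visit likelihood and insert the estimate in (2.2). Write KL for Kullback–Leibler divergence.

**Step I.** Choose a finite set $\mathcal N\subset\mathcal P$ that minimizes, to within $1/m$, the index

$$\iota(\mathcal N)=\frac{\log|\mathcal N|}{m}+\sup_{\Pi\in\mathcal P}\min_{\Pi'\in\mathcal N}\sup_{\mathbf t\in[0,1]^n}\mathrm{KL}\{p_\Pi(\cdot\mid\mathbf t),p_{\Pi'}(\cdot\mid\mathbf t)\}. \tag{2.3}$$

**Step II.** For $i=0,\dots,m$, let $\hat\Pi_i$ be the weighted average of the members $\Pi'$ of $\mathcal N$, with weights proportional to $\prod_{1\le i'\le i}p_{\Pi'}(\mathbf y_{i'}\mid\mathbf t_{i'})$.

**Step III.** Put $\hat\Pi=(m+1)^{-1}\sum_{i=0}^m\hat\Pi_i$ and predict $\varphi_0$ by $g_{\hat\Pi}(\cdot\mid Z)$.

This procedure uses $s$, $L$ and $\sigma$, but not $f$.

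## 3 Identification and Cross-Validation

Call $\Pi$ and $\Pi'$ *$n$-equivalent*, written $\Pi\sim_n\Pi'$, if $(\varphi(t_1),\dots,\varphi(t_n))$ has the same law under both for all $t_1,\dots,t_n$. When $f>0$, this holds exactly when the two laws of an $n$-visit record agree. Indeed, (2.1) is continuous in $(\mathbf t,\mathbf y)$, and convolution with a normal law is injective. The largest cost of mistaking a population for an equivalent one is

$$\Omega(n,N)=\sup\{\operatorname{Reg}_\Pi(g_{\Pi'}):\Pi\sim_n\Pi'\}. \tag{3.1}$$

With continuously distributed visit times, PTCV deletes one measurement at a time. For a fixed candidate $\Pi'$ and $n\ge2$, its limit as $m\to\infty$ is

$$CV(\Pi')=E_\Pi\big[y_n-g_{\Pi'}\{t_n\mid(t_j,y_j)_{j<n}\}\big]^2 . \tag{3.2}$$

This criterion scores only predictions made from $n-1$ visits. Corollary 4.4 shows that its minimizers over $\mathcal P$ nevertheless predict very accurately from $n$ visits.

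## 4 Large Sample Theory

The following assumptions apply to the study subjects and to the target subject.

a. The curves are iid with law $\Pi\in\mathcal P$.

b. The visit times are iid with density $f$ on $[0,1]$, where $0<f_{\min}\le f\le f_{\max}<\infty$.

c. The errors are iid $N(0,\sigma^2)$ with $\sigma>0$ known. Curves, times and errors are independent.

Positive constants $c$ and $C$ depend only on $s,L,\sigma,f_{\min},f_{\max}$ and may change from line to line. A subscript indicates further dependence. In Case I, $m\to\infty$ with $n$ held fixed. In Case II, $n$ grows as well.

**Theorem 4.1** (*Case I: $n<\infty$*) *Under assumptions (a–c), the following hold for every $n\ge1$.*

*(i)* $\;c^n(n!)^{-2s}\le\mathcal R_\infty(n,n)\le\Omega(n,n)\le C^n(n!)^{-2s}$.

*(ii) If $\Pi\sim_n\Pi'$ and $N=n$, then for all distinct $t_0,t_1,\dots,t_n\in[0,1]$,*

$$E_\Pi\big[\{g_\Pi(t_0\mid Z)-g_{\Pi'}(t_0\mid Z)\}^2\,\big|\,t_1,\dots,t_n\big]\le C^n(n!)^{-2s}.$$

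Thus no predictor has regret tending to zero for all populations when $n$ is finite; two populations suffice in the proof. The unavoidable loss, however, decreases faster than any exponential in $n$. Part (ii) needs no spacing condition, so it also covers prediction beyond a subject's last visit.

The next theorem allows the target subject to be measured more often than anyone in the study.

**Theorem 4.2** (*Case I: $n<\infty$*) *Under assumptions (a–c), the following hold for every $n\ge1$.*

*(i) If $n\le N\le n^{2s+1}$ and $0<\epsilon<1$, then*

$$c^n\Big(\frac{N}{n^{2s+1}}\Big)^{n}\le\mathcal R_\infty(n,N)\le\Omega(n,N)\le C_\epsilon^{\,n}\Big(\frac{N}{n^{2s+1}}\Big)^{(1-\epsilon)n}.$$

*In particular, there is $c_0>0$ such that $\mathcal R_\infty(n,N)\le e^{-n}$ whenever $n\le N\le c_0n^{2s+1}$.*

*(ii) There is $C_0$ such that, whenever $N\ge C_0n^{2s+1}$,*

$$cN^{-2s/(2s+1)}\le\mathcal R_\infty(n,N)\le CN^{-2s/(2s+1)}.$$

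The rate in (ii) is attained by smoothing the target's data and ignoring the study. The regret therefore passes from exponentially small to polynomial as $N$ crosses the order $n^{2s+1}$. For twice differentiable curves, that order is $n^5$.

**Theorem 4.3** (*Case II: $n\to\infty$*) *Under assumptions (a–c), the following hold.*

*(i) If $m,n\to\infty$ and $n=o\{(\log m)^{2s+1}\}$, then*

$$\mathcal R_m(n,n)=\Big\{(n!)^{-2s}+m^{-2s/(2s+1)}\Big\}^{1+o(1)},$$

*and $g_{\hat\Pi}$ attains this rate uniformly over $\mathcal P$.*

*(ii) There is $C_1$ such that, for all $m\ge1$ and $n\ge C_1(\log 2m)^{2s+1}$,*

$$cn^{-2s/(2s+1)}\le\mathcal R_m(n,n)\le Cn^{-2s/(2s+1)}.$$

There are thus three regimes. Put $n^*=\log m/\{(2s+1)\log\log m\}$. If $n\sim\theta n^*$ with $0<\theta<1$, lack of identification dominates and the regret is $m^{-2s\theta/(2s+1)+o(1)}$. If $n^*\le n=o\{(\log m)^{2s+1}\}$, the exponent is the same as for estimating $\eta$ with no random effects at all. If $n\ge C_1(\log2m)^{2s+1}$, the oracle can exploit features of the population that $m$ subjects do not reveal, and the regret is larger again.

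**Corollary 4.4** *Under assumptions (a–c), let $N=n$.*

*(i) As $n\to\infty$, every minimizer $\Pi'$ of (3.2) over $\mathcal P$ satisfies $\operatorname{Reg}_\Pi(g_{\Pi'})\le(n!)^{-2s+o(1)}$, uniformly in $\Pi$.*

*(ii) For $n\ge C$, every predictor that depends only on $Z$ and the true $(\eta,\gamma)$ satisfies $\sup_\Pi\operatorname{Reg}_\Pi\ge cn^{-2s/(2s+1)}$.*

Part (i) shows that the limiting PTCV criterion attains the optimal exponent when the candidates are the posterior means under all populations. Part (ii) applies to the exact BLUP.

## 5 Concluding Remarks

Under assumptions (a–c), a sparse longitudinal study never fully determines the best predictor of an individual curve in the worst case. It does determine that predictor to factorial accuracy. Reaching this accuracy requires more than the mean and covariance functions.

The results have several limits. The errors are normal with known variance, and the bound on the Hölder norm excludes nondegenerate Gaussian processes. The estimator of Section 2.2 serves to establish the rate and is not a practical algorithm. Theorem 4.2 and Corollary 4.4(i) concern the limit $m\to\infty$ and give no rate in $m$. We have not determined the constants in the factors $e^{O(n)}$, or those at the transitions $N\asymp n^{2s+1}$ and $n\asymp(\log m)^{2s+1}$.

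## Appendix

By rescaling, take $\sigma=1$. We use the following standard facts.

- The ball $\mathcal H$ is convex and uniformly compact. For $\rho\le1$ it is covered by $\exp(C\rho^{-1/s})$ uniform balls of radius $\rho$ centered in $\mathcal H$ (Kolmogorov and Tikhomirov, 1959).
- If $\|u\|_s\le2L$, then $\|u^a\|_s\le C^a$ for integers $a\ge1$, by the product rule.
- The minimax $\|\cdot\|_f^2$-risk for estimating one fixed function in $\mathcal H$ from $k$ visits lies between $ck^{-2s/(2s+1)}$ and $Ck^{-2s/(2s+1)}$ (Stone, 1982; Yang and Barron, 1999). We call this the *single-curve bound*.

Let $\mathcal Ig$ be the polynomial of degree less than $r$ interpolating $g$ at $r$ distinct nodes. If the nodes and $t$ span an interval of length $w$, then

$$|g(t)-\mathcal Ig(t)|\le\|g\|_s\,w^s. \tag{A.1}$$

To see this, note that the error is an $r$th divided difference times a product of size at most $w^r$. That divided difference equals $\{g^{(r-1)}(x)-g^{(r-1)}(x')\}/\{(r-1)!\,w\}$ for some $x,x'$ in the interval.

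For nonnegative integrable functions put $\Delta(p,p')=\int(p-p')^2/(p+p')$. This quantity is jointly convex, homogeneous of degree one, and at most $\int|p-p'|$. It lies between $\int(\sqrt p-\sqrt{p'})^2$ and twice that integral. Hence $\Delta\le2\,\mathrm{KL}$ for probability densities. By the Cauchy–Schwarz inequality,

$$\Big\{\int W(p-p')\Big\}^2\le\Delta(p,p')\int W^2(p+p'). \tag{A.2}$$

Write $\Delta_k(\Pi,\Pi')$ for $\Delta$ between the two laws of a $k$-visit record. It is the average of $\Delta\{p_\Pi(\cdot\mid\mathbf t),p_{\Pi'}(\cdot\mid\mathbf t)\}$ over the visit times.

### A.1 Comparison of Two Populations

**Lemma A.1** *For all $\Pi,\Pi'\in\mathcal P$, $\operatorname{Reg}_\Pi(g_{\Pi'})\le C\Delta_{N+1}(\Pi,\Pi')$.*

*Proof.* Let $(t,y)$ be one more visit of the target. Write $g=g_\Pi(t\mid Z)$, $g'=g_{\Pi'}(t\mid Z)$ and $A=(E_\Pi+E_{\Pi'})(g-g')^2$. For $W=(g-g')\{y-(g+g')/2\}$ we have

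$$E_\Pi W-E_{\Pi'}W=A/2,\qquad (E_\Pi+E_{\Pi'})W^2\le(4L^2+1)A .$$

By (A.2), $A\le4(4L^2+1)\Delta_{N+1}$. The regret is at most $A$. ∎

**Lemma A.2** *Let $\nu,\nu'$ be probability measures on a compact convex set $K\subset\mathbb R^k$ whose $(k-1)$-dimensional coordinate marginals all agree. For continuously differentiable $F_1,\dots,F_k$,*

$$\Big|\int\prod_jF_j(\xi_j)\,d(\nu-\nu')(\xi)\Big|\le\int_K\prod_j|F_j'(x_j)|\,dx .$$

*Proof.* The signed measure $\mu=\nu-\nu'$ annihilates every bounded function that omits a coordinate. Hence the $\mu$-integral of a product of $k$ one-coordinate factors is unchanged when a constant is subtracted from any factor.

Put $G(x)=\int\prod_j1\{\xi_j>x_j\}\,d\mu(\xi)$, so that $|G|\le1$. If $x\notin K$, there is a vector $b$ with $b\cdot(\xi-x)<0$ for all $\xi\in K$. For each $j$ with $b_j<0$, subtract one from the $j$th indicator, turning it into $-1\{\xi_j\le x_j\}$. The resulting product is supported where $b\cdot(\xi-x)\ge0$, which is disjoint from $K$. Thus $G=0$ outside $K$.

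Choose $B$ with $K\subset(-B,B)^k$. Replace each $F_j(\xi_j)$ by

$$F_j(\xi_j)-F_j(-B)=\int_{-B}^BF_j'(x_j)1\{\xi_j>x_j\}\,dx_j .$$

By Fubini's theorem, the integral in the lemma equals $\int_KG(x)\prod_jF_j'(x_j)\,dx$. ∎

For a multi-index $a$ of nonnegative integers we use the usual notation $x^a$, $a!$ and $|a|$. Definition (2.1) extends to finite measures.

**Lemma A.3** *Let $\nu,\nu'$ be finite measures on $\mathcal H$ such that $\nu+\nu'$ is a probability measure with mean curve $\bar\varphi$. Fix $\mathbf t=(t_1,\dots,t_k)$, put $x_j=\varphi(t_j)-\bar\varphi(t_j)$, and suppose $|x_j|\le B$ almost everywhere. Let*

$$\mu_a=\int x^a\,d(\nu-\nu'),\qquad \Delta_{\mathbf t}=\Delta\{p_\nu(\cdot\mid\mathbf t),p_{\nu'}(\cdot\mid\mathbf t)\}.$$

*Then*

$$\text{(i)}\ \ \Delta_{\mathbf t}\le e^{kB^2/2}\sum_a\frac{\mu_a^2}{a!},\qquad\qquad\text{(ii)}\ \ \frac{\mu_a^2}{a!}\le2^{|a|}e^{kB^2}\Delta_{\mathbf t}.$$

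*Proof.* Translate each $y_j$ by $\bar\varphi(t_j)$. Let $\psi_k$ be the standard normal density on $\mathbb R^k$, and let $H_a$ be the product Hermite polynomials, so that

$$e^{x\cdot y-|x|^2/2}=\sum_a x^aH_a(y)/a!.$$

Orthogonality gives $\int(p_\nu-p_{\nu'})^2/\psi_k=\sum_a\mu_a^2/a!$. Jensen's inequality gives $p_\nu+p_{\nu'}\ge e^{-kB^2/2}\psi_k$. This proves (i).

In one dimension, if $Y\sim N(x,1)$, then $EH_a(Y)=x^a$ and

$$EH_a(Y)^2=a!\sum_{i=0}^a\binom ai\frac{x^{2i}}{i!}\le a!\,2^ae^{x^2}.$$

Apply (A.2) with the product polynomial $W=H_a$ to obtain (ii). ∎

**Lemma A.4** *For each $\epsilon\in(0,1)$ there is $\lambda_\epsilon$ such that, if $\lambda_\epsilon\le\lambda\le(1-\epsilon)2sn\log n$, then for all $\Pi,\Pi'\in\mathcal P$,*

$$\Delta_{n+1}(\Pi,\Pi')\le e^{\epsilon\lambda}\{\Delta_n(\Pi,\Pi')+e^{-\lambda}\}.$$

*Proof.* Fix an integer $b\ge2r/\epsilon$. Let $k$ be the smallest positive multiple of $b$ with

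$$2s(1-r/b)\,k\log(k/b)\ge\lambda, \tag{A.3}$$

and let $J=\lceil\lambda/\sqrt{\log\log\lambda}\rceil$. If $\lambda$ is large, so is $n$. The largest multiple of $b$ not exceeding $n$ then satisfies (A.3), so $k\le n$. Also $k=O(\lambda/\log\lambda)$. Consequently, as $\lambda\to\infty$,

$$k=o(J),\qquad J=o(\lambda),\qquad J\log(J/k)/\lambda\to\infty .$$

*Step 1: moments at $k$ times.* Take $\nu,\nu'$ as in Lemma A.3, with $k$ distinct times and $B=2L$. Let $\delta=\sum_{j\le k}\Delta_{\mathbf t\setminus t_j}$. If some coordinate of $a$ is zero, Lemma A.3(ii), applied without that time, gives

$$\mu_a^2/a!\le2^{|a|}e^{4L^2k}\delta. \tag{A.4}$$

Now suppose that all $a_j\ge1$. Divide the ordered times into $k/b$ blocks of $b$ consecutive times. In each block, choose as nodes $r$ times that maximize the absolute Vandermonde determinant. The associated Lagrange polynomials $\ell_i$ then satisfy $|\ell_i(t_j)|\le1$ at every time in the block. For a time $t_j$ that is not a node, put

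$$e_j=x_j^{a_j}-\sum_i\ell_i(t_j)\,x_i^{a_j},$$

where the sum is over the nodes of its block. Applying (A.1) to $(\varphi-\bar\varphi)^{a_j}$ gives $|e_j|\le C^{a_j}w^s$, where $w$ is the span of the block. The spans sum to at most one. By the arithmetic–geometric mean inequality and (A.3),

$$\Big|\prod_{\text{nodes}}x_i^{a_i}\prod_{\text{other times}}e_j\Big|\le C^{|a|}(b/k)^{sk(1-r/b)}\le C^{|a|}e^{-\lambda/2}. \tag{A.5}$$

Expand the product in (A.5). It equals $x^a$ plus at most $(r+1)^k$ terms $\theta x^{a'}$, where the coefficients satisfy $|\theta|\le1$ and do not depend on $\varphi$. In each such term, at least one exponent has moved from a non-node to a node. Hence $a'$ has a zero coordinate and $|a'|=|a|$. Each coordinate of $a'$ is a sum of at most $b$ coordinates of $a$, and each coordinate of $a$ is used once. The multinomial theorem therefore gives $a'!\le b^{|a|}a!$.

Integrate the expansion against $\nu-\nu'$ and apply (A.4) to each $a'$. Together with (A.4) itself, this yields

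$$\mu_a^2/a!\le C_\epsilon^{\,J}(\delta+e^{-\lambda})\qquad\text{for every }a\text{ with }|a|\le J .$$

There are $\binom{J+k}{k}\le4^J$ such multi-indices. For large $\lambda$, the others contribute

$$\sum_{|a|>J}\frac{\mu_a^2}{a!}\le\sum_{j>J}\frac{(4L^2k)^j}{j!}\le\Big(\frac{4eL^2k}{J}\Big)^J\le e^{-\lambda}.$$

By Lemma A.3(i) and homogeneity, arbitrary finite measures $\nu,\nu'$ on $\mathcal H$ satisfy

$$\Delta_{\mathbf t}\le C_\epsilon^{\,J}\Big\{\sum_{j\le k}\Delta_{\mathbf t\setminus t_j}+e^{-\lambda}(\nu+\nu')(\mathcal H)\Big\}. \tag{A.6}$$

*Step 2: the remaining visits.* Apply (A.6) with

$$\nu(d\varphi)=\prod_{j=k+1}^{n+1}\psi\{y_j-\varphi(t_j)\}\,\Pi(d\varphi),$$

and with $\nu'$ defined in the same way from $\Pi'$. Integrate over $y_{k+1},\dots,y_{n+1}$, and average over all $n+1$ times. Since the times are iid, the result is

$$\Delta_{n+1}\le C_\epsilon^{\,J}(k\Delta_n+2e^{-\lambda}).$$

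The lemma follows because $k\le J=o(\lambda)$. ∎

### A.2 Estimation of the $n$-Visit Law

**Lemma A.5** *Let $m\to\infty$ with $n=o\{(\log m)^{2s+1}\}$, where $n$ may be fixed. Then*

$$\sup_{\Pi\in\mathcal P}E_\Pi\Delta_n(\Pi,\hat\Pi)\le m^{-2s/(2s+1)+o(1)}.$$

*Proof.* Let $P_\Pi$ be the law of an $n$-visit record. By the chain rule,

$$\sum_{i=0}^mE\,\mathrm{KL}(P_\Pi,P_{\hat\Pi_i})=\mathrm{KL}\Big(P_\Pi^{\otimes(m+1)},\frac1{|\mathcal N|}\sum_{\Pi'\in\mathcal N}P_{\Pi'}^{\otimes(m+1)}\Big)\le(m+1)\iota(\mathcal N).$$

Convexity gives $E\Delta_n(\Pi,\hat\Pi)\le2\iota(\mathcal N)$. It remains to construct a set with a small index. Put

$$\lambda=\frac{2s}{2s+1}\log m,\qquad d=\lceil n^{1/(2s+1)}\rceil=o(\lambda),\qquad\rho=d^{-s},$$

so that $n\rho^2\le d$. Fix $\epsilon\in(0,1)$.

*Step 1: expansion for one visit.* Partition $\mathcal H$ into $M\le e^{Cd}$ Borel parts, each within uniform distance $\rho$ of a center in $\mathcal H$. Fix one part with center $\varphi_*$, and write $u=\varphi-\varphi_*$ for $\varphi$ in that part. The likelihood ratio of $\varphi$ to $\varphi_*$ at a visit $z=(t,y)$ is

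$$1+\sum_{a\ge1}u(t)^aH_a\{y-\varphi_*(t)\}/a!.$$

For $l\ge0$, let $\mathcal I_l$ be piecewise interpolation on $d2^l$ equal intervals, with $r$ fixed nodes in each. Put $\mathcal I_{-1}=0$. By (A.1) and $\|u^a\|_\infty\le\rho$,

$$\|(\mathcal I_l-\mathcal I_{l-1})u^a\|_\infty\le C^a\rho2^{-ls}.$$

Set $w_0=1$ and, for $i\ge1$,

$$w_i(z)=\sum_{a=1}^{i}\{(\mathcal I_{i-a}-\mathcal I_{i-a-1})u^a\}(t)\,\frac{H_a\{y-\varphi_*(t)\}}{a!}.$$

The likelihood ratio is $\sum_{i\ge0}w_i$. For $i\ge1$, the function $w_i$ belongs to a linear space $V_i$ that does not depend on $u$ and has dimension at most $rd2^i$. Under $\varphi_*$ and for each fixed $t$, it has mean zero and $L^2$ norm at most

$$\sum_{a\ge1}\frac{C^a\rho2^{-(i-a)s}}{\sqrt{a!}}\le C\rho2^{-is}.$$

*Step 2: truncation for $n$ visits.* Let $\|\cdot\|_*$ be the supremum over $\mathbf t$ of the conditional $L^2$ norm under $\varphi_*$. The $n$-visit likelihood ratio has norm at most $e^{d/2}$ and equals

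$$\sum_{i_1,\dots,i_n\ge0}\prod_jw_{i_j}(z_j).$$

Retain the terms with $\sum_ji_j\le\Lambda$, where $\Lambda=\lceil\lambda/\{2(1-\epsilon)s\log2\}\rceil$.

Terms with different sets $S=\{j:i_j>0\}$ are orthogonal. For a given $S$, the triangle inequality bounds the norm of the discarded terms by

$$2^{-(1-\epsilon)s\Lambda}\Big(C\rho\sum_{i\ge1}2^{-\epsilon si}\Big)^{|S|}.$$

Squaring and summing over $S$, the squared truncation error is at most $e^{-\lambda}(1+C_\epsilon\rho^2)^n\le e^{-\lambda+C_\epsilon d}$.

The retained sum is symmetric in the visits. Choose a basis of each $V_i$ and give its elements level $i$. The retained sum lies in the span of symmetrized products, one for each multiset of basis elements with total level at most $\Lambda$. Evaluating the generating function of these multisets at $2^{-(1+\epsilon)}$ bounds their number $D$ by

$$D\le2^{(1+\epsilon)\Lambda}\prod_{i\ge1}\big(1-2^{-(1+\epsilon)i}\big)^{-rd2^i}\le2^{(1+\epsilon)\Lambda}e^{C_\epsilon d}.$$

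By Minkowski's inequality, the same space and the same norm bounds apply to every mixture over the chosen part. A ball of radius $R$ in a $D$-dimensional normed space has a $\kappa$-net of size at most $(1+2R/\kappa)^D$. Use this for the truncations with $\kappa=e^{-\lambda/2}$, and choose one mixture from each occupied ball. We obtain a list of at most $\exp(C_\epsilon D\lambda)$ populations on the part. Every population $\Pi$ on the part has a listed $\Pi'$ with

$$\|(p_\Pi-p_{\Pi'})/p_*\|_*^2\le e^{-\lambda+o(\lambda)}, \tag{A.7}$$

where $p_*$ is the conditional density under $\varphi_*$.

*Step 3: passage to $\Delta$.* Let $\bar u$ be the mean of $u$ under $\Pi$, and put $W=\sum_j\bar u(t_j)\{y_j-\varphi_*(t_j)\}$. Jensen's inequality gives $p_\Pi/p_*\ge e^{W-d/2}$. Given $\mathbf t$ and any curve in the part, $W$ is normal with mean at least $-d$ and variance at most $d$. Hence the event $\{W<-d-\sqrt{2\lambda d}\}$ has probability at most $e^{-\lambda}$ under both $\Pi$ and $\Pi'$. Splitting the integral at this event and using (A.7) gives, uniformly in $\mathbf t$,

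$$\Delta\{p_\Pi(\cdot\mid\mathbf t),p_{\Pi'}(\cdot\mid\mathbf t)\}\le e^{2d+\sqrt{2\lambda d}}e^{-\lambda+o(\lambda)}+2e^{-\lambda}=e^{-\lambda+o(\lambda)}. \tag{A.8}$$

A general population is a mixture of $M$ populations, one on each part. Approximate each from its list. Approximate the vector of mixing weights within $e^{-\lambda}$ in $\ell^1$, using a net of size at most $\exp(CM\lambda)$. By convexity and the Hellinger triangle inequality, (A.8) continues to hold. The resulting set $\mathcal N'$ satisfies

$$\log|\mathcal N'|\le C_\epsilon MD\lambda\le\exp\Big\{\frac{1+\epsilon}{1-\epsilon}\,\frac{\lambda}{2s}+o(\lambda)\Big\}.$$

*Step 4: passage to KL.* Any two of our conditional densities satisfy

$$|\log(p/p')|\le V:=\sum_j(2L|y_j|+L^2),\qquad\int e^{2V}(p+p')\le e^{Cn}.$$

The elementary inequality $x\log x-x+1\le C(1+|\log x|)(\sqrt x-1)^2$ therefore gives, for $v>0$,

$$\mathrm{KL}(p,p')\le C(1+v)\Delta(p,p')+Ce^{Cn-v}.$$

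Take $v=Cn+\lambda$. Since $n\le d^{2s+1}=e^{o(\lambda)}$, the second term of $\iota(\mathcal N')$ is at most $e^{-\lambda+o(\lambda)}$. Finally, $m^{-1}e^{\lambda/(2s)}=e^{-\lambda}$ and $\epsilon$ is arbitrary. Thus the infimum of (2.3) is at most $e^{-\lambda+o(\lambda)}$. ∎

**Lemma A.6** *For all $N\ge n\ge1$, $\mathcal R_\infty(n,N)\le\Omega(n,N)$.*

*Proof.* The set $\mathcal P$ is weakly compact. Under weak convergence, (2.1) and (2.2) converge pointwise. By Scheffé's lemma and $|g_\Pi|\le L$, both $\Delta_n(\Pi,\Pi')$ and $\operatorname{Reg}_\Pi(g_{\Pi'})$ are continuous on $\mathcal P^2$. Compactness then gives

$$\omega(\delta):=\sup\{\operatorname{Reg}_\Pi(g_{\Pi'}):\Delta_n(\Pi,\Pi')\le\delta\}\downarrow\Omega(n,N)\quad\text{as }\delta\downarrow0 .$$

The estimate $\hat\Pi$ is independent of the target, so Markov's inequality yields

$$\operatorname{Reg}_\Pi(g_{\hat\Pi})\le\omega(\delta)+4L^2\delta^{-1}E_\Pi\Delta_n(\Pi,\hat\Pi).$$

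Let $m\to\infty$ using Lemma A.5, and then let $\delta\downarrow0$. ∎

### A.3 Lower Bounds

**Lemma A.7** *For all $m,n\ge1$ and $N\ge n$, the following hold.*

*(i) If $N\le n^{2s+1}$, then $\mathcal R_m(n,N)\ge(cN/n^{2s+1})^n$.*

*(ii) If $N\ge Cn^{2s+1}$ or $N\ge C(\log2m)^{2s+1}$, then $\mathcal R_m(n,N)\ge cN^{-2s/(2s+1)}$.*

*Proof.* Fix a nonzero smooth function $\chi$ supported in $(0,1)$, with $0\le\chi\le1$. For an integer $q$, put $\chi_l(t)=\chi(qt-l+1)$ and

$$\varphi_\xi=\alpha\sum_{l=1}^q\xi_l\chi_l,\qquad\xi\in\{-1,1\}^q,\qquad\alpha=cq^{-s}.$$

For small $c$, all these curves lie in $\mathcal H$. Also $c/q\le\|\chi_l\|_f^2\le C/q$.

Suppose the target's signs are independent and uniform, and put $\tau_l^2=\alpha^2\sum_{j\le N}\chi_l(t_j)^2$. Given the times, the $q$ intervals are independent. When $\tau_l>0$, the $l$th interval supplies a sufficient statistic $S_l\sim N(\tau_l\xi_l,1)$. Let $\theta_l=E(\xi_l\mid Z)$, and let $p_\pm$ be the $N(\pm\tau_l,1)$ densities. Then

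$$E\{(\xi_l-\theta_l)^2\mid\mathbf t\}=\int\frac{2p_+p_-}{p_++p_-}\ge\Big(\int\sqrt{p_+p_-}\Big)^2=e^{-\tau_l^2}. \tag{A.9}$$

This also holds when $\tau_l=0$.

(i) Take $q=n+1$. For $\omega=\pm1$, let $\Pi_\omega$ be uniform on the curves with $\prod_l\xi_l=\omega$. Any $n$ signs are independent and uniform under both populations, so $\Pi_1\sim_n\Pi_{-1}$.

Give $\omega$ a uniform prior. The target's signs are then independent and uniform, and the study data are independent of the target and of $\omega$. Hence the average regret of any predictor is at least

$$\alpha^2\sum_l\|\chi_l\|_f^2\,E\{E(\xi_l\mid Z,\omega)-\theta_l\}^2 .$$

Fix $l$ and the times, and suppose $\tau_{l'}>0$ for all $l'\ne l$. The variable

$$W=\omega\prod_{l'\ne l}S_{l'}=\xi_l\prod_{l'\ne l}\xi_{l'}S_{l'}$$

is a function of $(Z,\omega)$. By independence and (A.9),

$$E\{(\xi_l-\theta_l)W\mid\mathbf t\}\ge e^{-\tau_l^2}\prod_{l'\ne l}\tau_{l'},\qquad E(W^2\mid\mathbf t)=\prod_{l'\ne l}(1+\tau_{l'}^2).$$

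The Cauchy–Schwarz inequality and $\sum_l\tau_l^2\le N\alpha^2$ give

$$E\big[\{E(\xi_l\mid Z,\omega)-\theta_l\}^2\mid\mathbf t\big]\ge e^{-2N\alpha^2}\prod_{l'\ne l}\tau_{l'}^2 .$$

This bound is trivial if one of the factors vanishes. Since the bumps have disjoint supports,

$$E\prod_{l'\ne l}\tau_{l'}^2=\frac{N!}{(N-n)!}\prod_{l'\ne l}\alpha^2\|\chi_{l'}\|_f^2\ge(cN\alpha^2/q)^n,$$

where we used $N!/(N-n)!\ge(N/e)^n$. The average regret is thus at least $c\alpha^2e^{-2N\alpha^2}(cN\alpha^2/q)^n$. Part (i) follows from $N\alpha^2\le Cn$ and $\alpha^2\ge c^n$.

(ii) Take $q=\lceil N^{1/(2s+1)}\rceil$, so that $E\tau_l^2\le C$. By (A.9) and Jensen's inequality, every predictor based on $Z$ has risk at least $c_2q/N$ under independent uniform signs, for a constant $c_2>0$.

On the other hand, for a population with at most $M$ atoms,

$$E_\Pi\|g_\Pi-\varphi_0\|_f^2\le C(\log M)/N. \tag{A.10}$$

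To prove this, let $B_j$ be the oracle risk with $j$ visits, and write $z_j=(t_j,y_j)$. Apply (A.2) with $W=y$ to the true and predictive laws of the next response. Together with $\Delta\le2\,\mathrm{KL}$, this gives $B_j\le C\,I(\varphi_0;z_{j+1}\mid z_1,\dots,z_j)$, where $I$ denotes mutual information. These informations sum to at most $\log M$, and $B_j$ is nonincreasing. This proves (A.10).

First suppose $N\ge Cn^{2s+1}$, so that $q/n$ is large. Choose $k$ with $(eq/n)^n<2^k\le2(eq/n)^n$. Select $h_1,\dots,h_q\in\mathbb F_2^k$ successively, each different from every sum of fewer than $n$ earlier vectors, including the empty sum. This is possible because $\sum_{j<n}\binom qj\le(eq/n)^n$. Any $n$ of the selected vectors are linearly independent.

For $\zeta\in\{-1,1\}^q$, let $\Pi_\zeta$ be the law of $\varphi_\xi$ with

$$\xi_l=\zeta_l(-1)^{h_l\cdot U},\qquad U\text{ uniform on }\mathbb F_2^k. \tag{A.11}$$

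These populations are all $n$-equivalent and have at most $2^k$ atoms. Under a uniform prior on $\zeta$, the target's signs are uniform and independent of the study data. By (A.10), the average regret is at least $(c_2q-Ck)/N$. This exceeds $c_2q/(2N)$ when $q/n$ is large enough.

Next suppose $N\ge C(\log2m)^{2s+1}$. Draw $2m$ independent uniform sign vectors, and let the population select one of their indices uniformly. With probability at least $1/2$, the target's index differs from those of all study subjects. Given the indices on this event, the target's signs are uniform and independent of the study data. The average regret is therefore at least $\{c_2q/2-C\log(2m)\}/N\ge cq/N$. ∎

### A.4 Proofs of the Main Results

**Proof of Theorem 4.1.** Fix distinct times $t_0,\dots,t_n$ and let

$$K=\{(\varphi(t_0),\dots,\varphi(t_n)):\varphi\in\mathcal H\}.$$

This set is compact and convex. Order the times as $t_{(0)}<\dots<t_{(n)}$, and suppose $n\ge r$. By (A.1), for $j\ge r$ the preceding $r$ values confine $\varphi(t_{(j)})$ to an interval of length $2L(t_{(j)}-t_{(j-r)})^s$. The $n'=n+1-r$ spacings $t_{(j)}-t_{(j-r)}$ sum to at most $r$. Fubini's theorem and the arithmetic–geometric mean inequality give

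$$\operatorname{vol}(K)\le(2L)^{n+1}(r/n')^{sn'}\le C^n(n!)^{-s}.$$

For $n<r$, the last bound follows from $K\subset[-L,L]^{n+1}$.

Let $\Pi\sim_n\Pi'$, and let $p$ be their common $n$-visit density. Apply Lemma A.2 in dimension $n+1$, with $F_0(x)=x$ and $F_j(x)=\psi(y_j-x)$. This gives

$$|g_\Pi(t_0\mid Z)-g_{\Pi'}(t_0\mid Z)|\;p(\mathbf y\mid\mathbf t)\le\operatorname{vol}(K)\prod_{j=1}^n\sup_{|x|\le L}|\psi'(y_j-x)| .$$

Moreover, $p(\mathbf y\mid\mathbf t)\ge\prod_j\inf_{|x|\le L}\psi(y_j-x)$. The conditional expectation in (ii) is therefore at most $\operatorname{vol}(K)^2A^n$, where

$$A=\int\frac{\sup_{|x|\le L}\psi'(y-x)^2}{\inf_{|x|\le L}\psi(y-x)}\,dy<\infty .$$

This proves (ii). Averaging over the times bounds $\Omega(n,n)$. The other inequalities in (i) follow from Lemma A.6, Lemma A.7(i) with $N=n$, and $n^n\le e^nn!$. ∎

**Proof of Theorem 4.2.** The lower bounds are given by Lemma A.7. The upper bound in (ii) follows from the single-curve bound, since regret is at most risk. By Lemma A.6, it remains to bound $\Omega(n,N)$ in (i).

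Put $k=\lfloor\epsilon n\rfloor$. If $k<r$, then $n$ is bounded in terms of $\epsilon$, and the claim follows from $\Omega\le4L^2$ by enlarging $C_\epsilon$. Assume $k\ge r$, and let $\Pi\sim_n\Pi'$.

The vector $X=(\varphi(i/k))_{i\le k}$ has the same law under both populations. For almost every $X$, the conditional laws $\Pi_X$ and $\Pi'_X$ are $(n-k)$-equivalent. This holds first at rational times, and then at all times by continuity. By (A.1), two curves in $\mathcal H$ with the same $X$ differ uniformly by at most $\rho=2L(r/k)^s$.

Apply Lemma A.3(i) to $\Pi_X/2$ and $\Pi'_X/2$ at $N+1$ times. Their mean curve lies in $\mathcal H$ and has the same $X$, so we may take $B=\rho$. We have $|\mu_a|\le\rho^{|a|}$. In addition, $\mu_a=0$ unless $a$ has at least $j_0=n-k+1$ nonzero coordinates. Put

$$w=(N+1)(e^{\rho^2}-1)\le C_\epsilon Nn^{-2s}.$$

Grouping the multi-indices by their number of nonzero coordinates gives

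$$\Delta_{N+1}(\Pi_X,\Pi'_X)\le2e^{(N+1)\rho^2/2}\sum_{j\ge j_0}\binom{N+1}{j}(e^{\rho^2}-1)^j\le2e^{2w}\Big(\frac{ew}{j_0}\Big)^{j_0}.$$

Here $(1-\epsilon)n<j_0\le n$, $w\le C_\epsilon n$ and $N/n^{2s+1}\le1$. The right side is thus at most $C_\epsilon^{\,n}(N/n^{2s+1})^{(1-\epsilon)n}$. By convexity, the same bound holds for $\Delta_{N+1}(\Pi,\Pi')$, and Lemma A.1 gives the bound on $\Omega$. The last assertion of (i) follows by taking $\epsilon=1/2$. ∎

**Proof of Theorem 4.3.** For the upper bound in (i), fix $\epsilon\in(0,1)$ and put

$$\lambda=\min\Big\{\frac{2s}{2s+1}\log m,\ (1-\epsilon)2sn\log n\Big\}\to\infty .$$

Lemmas A.1, A.4 and A.5 give, uniformly in $\Pi$,

$$\operatorname{Reg}_\Pi(g_{\hat\Pi})\le Ce^{\epsilon\lambda}\big\{m^{-2s/(2s+1)+o(1)}+e^{-\lambda}\big\}\le e^{-\{1-\epsilon-o(1)\}\lambda}.$$

Since $\log n!\sim n\log n$ and $\epsilon$ is arbitrary, this is the required upper bound.

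For the lower bound, Theorem 4.1 gives $\mathcal R_m(n,n)\ge c^n(n!)^{-2s}$. If $\Pi$ is a point mass at $\eta$, the oracle equals $\eta$, and the regret is the risk of estimating $\eta$ from $(m+1)n$ visits. The single-curve bound gives

$$\mathcal R_m(n,n)\ge c\{(m+1)n\}^{-2s/(2s+1)}=m^{-2s/(2s+1)+o(1)}.$$

This proves (i). Part (ii) follows from Lemma A.7(ii) and the single-curve bound. ∎

**Proof of Corollary 4.4.** (i) The true $\Pi$ minimizes (3.2). Any other minimizer $\Pi'$ has the same $(n-1)$-visit predictor almost everywhere, and hence everywhere by continuity. Differentiating (2.1) gives Tweedie's formula,

$$\frac{\partial}{\partial y_j}\log p_\Pi(\mathbf y\mid\mathbf t)=g_\Pi\{t_j\mid(t_i,y_i)_{i<n}\}-y_j .$$

The two $(n-1)$-visit densities therefore have the same logarithmic gradient, so they are equal. Thus $\Pi\sim_{n-1}\Pi'$, and the regret is at most $\Omega(n-1,n)$. Theorem 4.2(i), with $\epsilon$ arbitrary, bounds this by $(n!)^{-2s+o(1)}$.

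(ii) Use the populations (A.11) with $q=\lceil n^{1/(2s+1)}\rceil$, constructed so that any two of the $h_l$ are linearly independent. Then $k\le C\log q$. All these populations have $\eta=0$ and the same $\gamma$, so the predictor is the same function of $Z$ for each. As in the proof of Lemma A.7(ii), its average regret is at least $(c_2q-C\log q)/n$. This is at least $cn^{-2s/(2s+1)}$ for large $n$. ∎
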